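\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Conditional Monte Carlo for Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Blanchet, Li and Nakayama estimate the small failure probability $\alpha$ of a distribution network by sampling the direction of a Gaussian demand vector and integrating out its radius. They prove that this conditional Monte Carlo (CMC) estimator is asymptotically optimal on a fixed network with small thresholds, and they suggest it for elliptical laws and Archimedean copulas. For both families, with a continuous radius of full support, we show that a failure caused by one node is the worst case for CMC in convex order, over all networks and thresholds. Consequently, CMC is uniformly asymptotically optimal for Gaussian demands exactly when the dimension is $o(\log(1/\alpha))$, and for a Gumbel copula of fixed dimension exactly when its parameter is at least $2$. For Student demands with $\nu$ degrees of freedom, its worst relative second moment is a dimension-free constant asymptotic to $2^{\nu+1/2}$.

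We then consider all adaptive algorithms that see the network only through the ray problems solved by CMC, and that know an upper bound on $\alpha$, which also sets the required accuracy. For elliptical laws in dimension at least three whose radial tail is concave on a log-log scale, we find the minimax number of ray problems up to a factor $1+o(1)$ in the exponent, uniformly in the dimension. For Student demands the worst case is $\exp\{(1+o(1))\nu/(2e)\}$. In this model, the base $2$ of CMC can therefore be lowered to $e^{1/(2e)}\approx1.202$ and no further.
\end{abstract}

\noindent\textit{Key words:} distribution network; rare event simulation; conditional Monte Carlo; convex order; splitting; lower bound

\section{Introduction}

In the distribution network of Blanchet, Li and Nakayama \cite{bln}, each of $d$ nodes holds a fixed supply and faces a random demand. An overloaded node passes its excess to its neighbors in fixed proportions, and a linear program (LP) gives the total amount passed on. The network fails if this amount exceeds a threshold $k$ or the LP is infeasible. Power grids and groups of internet servers are the motivating examples. Such systems are large, and their demands may be far from Gaussian.

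Let $\alpha$ be the failure probability. The conditional Monte Carlo (CMC) estimator $T$ of \cite{bln} draws a direction, finds where the network starts to fail along that ray, and returns the tail probability of the radius. Theorem~6 of \cite{bln} shows that $T$ is \emph{asymptotically optimal}, that is, $\log E[T^2]/\log\alpha\to2$. It assumes a fixed network, Gaussian demands, supplies proportional to $n^\beta$, and $k=o(n^\beta)$, as $n\to\infty$. The authors suggest extensions to growing networks, elliptical laws and Archimedean copulas. Our goal is to find how far the guarantee extends, and how much can be gained by using the same ray computations differently. We assume throughout that the radius has a continuous law with support $[0,\infty)$. The contributions are the following.

1) For elliptical demands and $\alpha<1/2$, a failure caused by one node maximizes every convex moment of $T$ among all networks with the same $\alpha$ (Theorem~\ref{thm:ell}). The same holds for Archimedean copulas with arbitrary marginals (Theorem~\ref{thm:arch}).

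2) For Gaussian demands, no condition on $k$ is needed, and the dimension may grow as $o(\log(1/\alpha))$ but no faster. For Student demands, CMC has bounded relative error over all networks, and we give the best constant. For a Gumbel copula with parameter in $(1,2)$ and Gaussian marginals, asymptotic optimality fails on every network in the scaling of \cite{bln} (Theorem~\ref{thm:asym}).

3) For elliptical demands, we give an explicit number $N$ such that every adaptive algorithm that sees the network only through rays needs $N/3$ of them. Under a concavity condition on the radial tail, a splitting algorithm needs only $N^{1+o(1)}$, uniformly in the dimension (Theorem~\ref{thm:minimax}). Both statements assume a known upper bound on $\alpha$ and measure error relative to it.

4) For Student demands with $\nu$ degrees of freedom, the optimal worst-case cost in this model is $\exp\{(1+o(1))\nu/(2e)\}$, against order $2^\nu$ for CMC (Theorem~\ref{thm:student}).

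We next describe earlier work. Polar CMC is also called directional simulation \cite{bj,deak}. The closest variance bound that we know is Lemma~3.2 of Henrion, Stadler and Wechsung \cite{hsw}, which in our notation gives $E[T^2]\le\alpha\sup T$. For Student demands in dimension $m$, that argument allows a relative second moment of order $m^{\nu/2}$, whereas the truth is dimension-free. Efficient CMC estimators for particular credit-loss events under Student and Archimedean copulas appear in \cite{ck,cty}. Deo and Murthy \cite{dm} treat the present network under general demand laws in fixed dimension, using importance sampling.

The idea of comparing a convex set with a half-space through spherical isoperimetry comes from the dilation inequality of Landau and Shepp \cite{ls}. The step from a single crossing to convex order is due to Karlin and Novikoff \cite{kn}. Theorem~\ref{thm:ell} combines these two ideas. Hiding a cap is a standard way to prove oracle lower bounds \cite{bgk}. Vence-Nogueira \cite{vn} recently used it to show that sampling an $L$-Lipschitz tilt of a Gaussian has dimension-free cost $\Theta(Le^{L^2/8})$. That result is the nearest in spirit to Theorem~\ref{thm:minimax}, but it concerns a different class and uses a different algorithm. Splitting is classical \cite{ab,ghsz}. Our analysis needs no mixing assumption, even though the failure set can have many well-separated parts. It relies on the rearrangement inequality of \cite{bt}, which was put to a related use in \cite{wbo}.

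Section~\ref{sec:model} describes the model. Section~\ref{sec:worst} identifies the worst case for CMC, and Section~\ref{sec:asym} evaluates it. Section~\ref{sec:alg} gives the lower bound and the matching algorithm. Section~\ref{sec:final} contains final comments. The proofs are in the appendices.

\section{Model Description}\label{sec:model}

A network consists of an irreducible stochastic $d\times d$ routing matrix $A$ with zero diagonal, a supply vector $s$, and a threshold $k\ge0$. As in \cite{bln}, it fails under the demand vector $D$ if $L(D)>k$, where
\[
L(D)=\sup\{\ip{y}{D-s}:\ y\ge0,\ (I-A)y\le\mathbf 1\}
\]
is the value of the dual LP. The set $\{L\le k\}$ is closed and convex, and $L$ is nondecreasing. Also, $L(D)\ge\max_i(D_i-s_i)$, and $L(D)=0$ exactly when $D\le s$.

In both demand models below, $R$ is a positive random variable. Its tail $\bar F(r)=P\{R>r\}$ is assumed continuous and strictly decreasing on $[0,\infty)$, and $\bar F(\infty)=0$.

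\paragraph{Elliptical demands.} Let $D=\mu+RW\Psi$. Here $\mu\le s$, $W$ is a $d\times m$ matrix with $m\ge3$, and $\Psi$ is independent of $R$ and has the uniform law $\sigma$ on the unit sphere of $\mathbb R^m$. We count $\mu$ and $W$ as part of the network. We call the network \emph{nonsingular} if $m=d$ and $W$ is invertible, as in \cite{bln}. The \emph{safe set}
\[
K=\{z\in\mathbb R^m:L(\mu+Wz)\le k\}
\]
is closed and convex and contains $0$. Every polyhedron containing $0$ arises in this way, because $k=0$ gives $K=\{z:Wz\le s-\mu\}$.

For a unit vector $\theta$, the \emph{ray problem} is to compute $\rho(\theta)=\sup\{r:r\theta\in K\}$. By LP duality this is the single LP
\[
\rho(\theta)=\sup\{r:\ (I-A^\top)x^+\ge\mu+rW\theta-s,\ \ \ip{\mathbf 1}{x^+}\le k,\ \ x^+\ge0\}.
\]
The CMC estimator is $T=\bar F(\rho(\Psi))$, and $E[T]=\alpha$. We write $c(y)=P\{\Psi_1>y\}$ for the measure of a cap.

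\paragraph{Archimedean demands.} Let $S$ be independent of $R$ and uniform on the open unit simplex in $\mathbb R^d$, and put $\psi(u)=P\{RS_1>u\}$. The variables $\psi(RS_i)$ follow the Archimedean copula with generator $\psi$ \cite{mn}. Let $D_i=F_i^{-1}(U_i)$ for arbitrary marginals $F_i$. Here either $U_i=\psi(RS_i)$ for all $i$, or $U_i=1-\psi(RS_i)$ for all $i$, which gives the survival copula. The CMC estimator is $T=P\{L(D)>k\mid S\}$.

\section{Worst Case of Conditional Monte Carlo}\label{sec:worst}

Write $X\le_{\rm cx}Y$ if $E\varphi(X)\le E\varphi(Y)$ for every continuous convex $\varphi$.

\subsection{Elliptical Demands}

For $0<p<1/2$, define $t_p>0$ by $P\{R\Psi_1>t_p\}=p$, and put
\[
T_p^*=\bar F(t_p/\Psi_1^+),\qquad V(p)=E[(T_p^*)^2]/p^2 .
\]
Thus $T_p^*$ has the law of the CMC estimator when failure means that one demand exceeds its $(1-p)$-quantile.

\begin{theorem}\label{thm:ell}
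Consider any network with elliptical demands and $\alpha\le p<1/2$. Then
\begin{equation}\label{stoploss}
E(T-u)^+\le E(T_p^*-u)^+\qquad\text{for all }u\ge0.
\end{equation}
If $\alpha=p$, then $T\le_{\rm cx}T_p^*$. The supremum of $E[T^2]/p^2$ over networks with $\alpha=p$ equals $V(p)$, even among nonsingular networks with prescribed $A$ and $W$.
\end{theorem}

To prove this, we show that once the failing fraction of the sphere of radius $r$ is larger than that of a half-space, it remains larger as $r$ grows. The details are in Appendix~\ref{app:worst}.

\subsection{Archimedean Demands}

\begin{theorem}\label{thm:arch}
For any network with Archimedean demands and $0<\alpha<1$,
\[
T\le_{\rm cx}P\{U_1>1-\alpha\mid S\}.
\]
If the marginals are continuous, the right side is an almost sure limit of CMC estimators of networks with failure probability $\alpha$.
\end{theorem}

Here the safe set need not be convex in the radial coordinates. The proof, also in Appendix~\ref{app:worst}, uses monotonicity and the Brunn--Minkowski inequality.

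\section{Asymptotic Behavior}\label{sec:asym}

Let $G$ be a standard Gaussian vector in $\mathbb R^m$. Gaussian demands have $R\Psi=G$. Student demands have $R\Psi=G\sqrt{\nu/\chi^2_\nu}$, with an independent chi-square variable. The Gumbel copula has $\psi(u)=\exp(-u^{1/\vartheta})$ and $U_i=\psi(RS_i)$.

\begin{theorem}\label{thm:asym}\leavevmode
\begin{description}
\item[(a)] For Gaussian demands, let $p\to0$ and let $m$ depend on $p$. Then $\log V(p)=o(\log(1/p))$ if and only if $m=o(\log(1/p))$.
\item[(b)] For Student demands with $\nu>0$ degrees of freedom,
\[
\sup_{m\ge3,\ 0<p<1/2}V(p)=C_\nu:=\frac{2\sqrt\pi\,\Gamma(\nu+1/2)}{\Gamma((\nu+1)/2)^2},
\]
and $C_\nu\sim2^{\nu+1/2}$ as $\nu\to\infty$.
\item[(c)] For the Gumbel copula with fixed $d$, fixed $\vartheta>1$ and continuous marginals, the supremum of $E[T^2]/\alpha^2$ over networks with failure probability $\alpha\to0$ is of order
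\[
\alpha^{\vartheta-2}\ \text{ if }\vartheta<2,\qquad \log(1/\alpha)\ \text{ if }\vartheta=2,\qquad 1\ \text{ if }\vartheta>2 .
\]
With fixed Gaussian marginals, supplies $s=n^\beta\gamma$, where $\beta>0$ and $\gamma>0$, and $k=o(n^\beta)$, every routing matrix gives $E[T^2]=\alpha^{\min(\vartheta,2)+o(1)}$.
\end{description}
\end{theorem}

By Section~\ref{sec:worst}, each part reduces to a computation for one node; see Appendix~\ref{app:asym}. For fixed $m$, part (a) removes the condition $k=o(n^\beta)$ from the asymptotic optimality statement in Theorem~6 of \cite{bln}. As an example of (b), $C_4=70/3$. So for $\nu=4$, a sample of $2234$ rays gives a relative standard error below $10\%$ on every network with $0<\alpha<1/2$.

\section{Efficient Algorithms: A Lower Bound and Splitting}\label{sec:alg}

We return to elliptical demands and allow each ray to depend on the earlier answers.

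\begin{definition}
A \emph{ray algorithm} knows $m$, $\bar F$ and a level $0<p<1/4$. It learns about the network only by querying $\rho(\theta)$. It may be randomized, adaptive and biased. Let $Q_\eps(p)$ be the infimum of the worst-case expected number of queries over ray algorithms that satisfy $E(\hat\alpha-\alpha)^2\le\eps^2p^2$. Both the worst case and the accuracy requirement range over all networks with $\alpha\le2p$.
\end{definition}

A ray query also tells whether a given point is safe, so this class includes all methods that only observe whether sampled scenarios fail. By Theorem~\ref{thm:ell}, averaging CMC replications takes between $4(V(2p)-1)/\eps^2$ and $\lceil4V(2p)/\eps^2\rceil$ queries.

\subsection{Optimal Number of Rays}

Define $r_p$ by $\bar F(r_p)=p$. Since $P\{R\Psi_1>r_p\}\le p/2$, we have $t_p<r_p$. Put
\[
N(p)=\frac1{c(t_p/r_p)} .
\]
The upper bound will use the condition
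\begin{equation}\tag{H}
u\mapsto\log\bar F(e^u)\ \text{ is concave.}
\end{equation}
It holds whenever $\log R$ has a log-concave density, and so for Gaussian and Student demands.

\begin{theorem}\label{thm:minimax}
Let $0<\eps\le1/10$ and $0<p<1/4$.
\begin{description}
\item[(a)] $Q_\eps(p)\ge N(p)/3$.
\item[(b)] Under {\rm(H)}, for every $\eta>0$ we have $Q_\eps(p)\le C(\eps,\eta)\,N(p)^{1+\eta}$. The constant does not depend on $m$, $p$ or the law of $R$.
\end{description}
\end{theorem}

For (a), we hide one vulnerable node behind a nearly spherical safe set. For (b), we follow a failing direction backward through the splitting tree. Convexity keeps it above the pruning levels, and rearrangement shows that its law spreads out as fast as it would for a single node. The proof is in Appendix~\ref{app:minimax}.

\begin{theorem}\label{thm:student}
For Student demands and fixed $0<\eps\le1/10$,
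\[
\sup_{m\ge3,\ 0<p<1/4}Q_\eps(p)=\exp\Big\{(1+o(1))\frac{\nu}{2e}\Big\}\qquad\text{as }\nu\to\infty .
\]
This remains true if the algorithms are only required to handle nonsingular networks.
\end{theorem}

The proof, in Appendix~\ref{app:student}, evaluates $\sup N(p)$ and perturbs the hard networks to make them nonsingular.

\subsection{Algorithm Implementation}\label{sec:impl}

We measure the depth of a cap by
\[
b(y)=\sqrt{-(m-1)\log(1-y^2)}\quad(0\le y\le1),\qquad b(y)=0\quad(y<0),
\]
and write $b^{-1}$ for the inverse of $b$ on $[0,1)$. Put
\[
x(\theta)=t_{2p}/\rho(\theta),\qquad g(y)=\bar F(t_{2p}/y),
\]
so that $T=g(x(\Psi))$. Let $J=\lceil288/\eta\rceil$ and $\delta=\eps^2/(22J^2)$. The constants $B$ and $N_0$ depend only on $\delta$ and come from Lemmas~\ref{lem:step} and~\ref{lem:range}. Let $N=\max\{N(p),N_0\}$.

\begin{enumerate}
\item Let $y_*=\max\{y<1:g(y)c(y)\ge p/N\}$. Set $\Delta=b(y_*)/J$ and $y_j=b^{-1}(j\Delta)$ for $0\le j\le J$.
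\item Let $M_j$ be the least power of $2$ that is at least $\delta^{-2}/c(b^{-1}(j\Delta+JB))$.
\item Draw $M_1$ independent uniform directions. They form generation $1$.
\item For $j=1,\dots,J$, query each $\theta$ in generation $j$. If $j<J$ and $b(x(\theta))\ge(j-1)\Delta-JB$, give $\theta$ exactly $M_{j+1}/M_j$ children. Draw them independently and uniformly from the cap $\{\theta':\ip{\theta}{\theta'}>y_j/y_{j+1}\}$.
\item With $\bar x=\min(x,y_*)$, compute
\[
Z_i=\frac1{M_i}\sum_{\theta\text{ in generation }i}g(\bar x(\theta))\,I\{y_{i-1}<\bar x(\theta)\le y_i\},
\]
and return $\hat\alpha=\min\{2p,\ Z_1+\dots+Z_J\}$.
\end{enumerate}

\section{Final Comments}\label{sec:final}

A single vulnerable node determines the worst-case variance of CMC. Under (H), the same node, hidden behind a ball, determines the exponent of the best cost among ray algorithms. Several points remain outside these results.

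\begin{itemize}
\item Access to the network: The lower bounds in Section~\ref{sec:alg} do not apply to methods that read $W$ and $s$, such as the importance sampler of \cite{bln}, or to methods that use the values of $L$. The networks in Theorem~\ref{thm:minimax}(a) have more nodes than factors. Theorem~\ref{thm:student} removes that feature for Student demands.
\item Constants: The splitting estimator is biased, and $C(\eps,\eta)$ is large. It identifies the optimal exponent, but we have not tested it numerically. We do not know whether the factor $N(p)^\eta$ can be removed.
\item Elliptical copulas: Changing the marginals of an elliptical law can destroy the convexity of $K$. Theorem~\ref{thm:ell} does not cover that case.
\end{itemize}

\appendix

\section{Proofs of Theorems \ref{thm:ell} and \ref{thm:arch}}\label{app:worst}

We use the following form of the cut criterion \cite{kn}.

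\begin{lemma}\label{lem:cut}
Let $\rho,\rho^*$ be random variables in $[0,\infty]$. Let $h(r)$ and $h^*(r)$ equal $P\{\rho<r\}$ and $P\{\rho^*<r\}$ for all but countably many $r>0$. Suppose that
\begin{equation}\label{cross}
h(r)>h^*(r)\quad\Longrightarrow\quad h(r_0)>h^*(r_0)\ \text{ for all }r_0>r.
\end{equation}
If $E\bar F(\rho)\le E\bar F(\rho^*)$, then $E(\bar F(\rho)-u)^+\le E(\bar F(\rho^*)-u)^+$ for all $u\ge0$. If the means are equal, then $\bar F(\rho)\le_{\rm cx}\bar F(\rho^*)$.
\end{lemma}

\begin{proof}
Let $H(v)=(h-h^*)(\bar F^{-1}(v))$ for $0<v<1$. For $u<1$, the difference of the two sides is $\int_u^1H$. If $H\le0$ on $(u,1)$, we are done. Otherwise (\ref{cross}) gives $H>0$ on $(0,u]$, so $\int_u^1H\le\int_0^1H\le0$. Finally, every continuous convex function on $[0,1]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-u)^+$.
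\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
Put $t=t_p$, $\mathcal A_r=\{\theta:r\theta\notin K\}$, $h(r)=\sigma(\mathcal A_r)$ and $h^*(r)=c(t/r)$. We verify (\ref{cross}). Suppose that $r<r_0$ and $h(r)>h^*(r)$, but $h(r_0)\le h^*(r_0)$. Since $h(r_0)\ge h(r)>0$, we have $r_0>t$.

The complement of $K$ is a union of half-spaces $\{z:\ip az>u\}$ with $\|a\|=1$ and $u\ge0$. Each satisfies $c(u/r_0)\le h(r_0)\le c(t/r_0)$, so $u\ge t$. Since $h(r)>0$, it follows that $r>t$.

The set $\mathcal A_r$ is the union of the caps with center $a$ and angular radius $\arccos(u/r)$, over those half-spaces with $u<r$. When $r$ is replaced by $r_0$, this radius grows by $\arccos(u/r_0)-\arccos(u/r)$. The derivative of this increment in $u$ is $(r^2-u^2)^{-1/2}-(r_0^2-u^2)^{-1/2}>0$. Hence $\mathcal A_{r_0}$ contains the open geodesic neighborhood of $\mathcal A_r$ of radius
\[
\phi=\arccos(t/r_0)-\arccos(t/r).
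\]
L\'evy's isoperimetric inequality \cite{led} states that, among sets of a given measure, a cap has the $\phi$-neighborhood of least measure. A cap of measure $h(r)$ has radius greater than $\arccos(t/r)$. Therefore $h(r_0)>c(t/r_0)$, a contradiction. Lemma~\ref{lem:cut} now gives both comparisons.

For sharpness, fix $A$ and an invertible $W$, and take $k=0$. Let $s_2,\dots,s_d\to\infty$, and adjust $s_1$ by continuity to keep $\alpha=p$. If $w$ is the first row of $W$, then $(s_1-\mu_1)/\|w\|\to t_p$. So $T$ converges pointwise and boundedly to a copy of $T_p^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arch}]
As a subset of the values of $RS$, either the failure set or its complement is an increasing set $\mathcal E\subset(0,\infty)^d$. Convex order is preserved by the map $T\mapsto1-T$. It therefore suffices to prove
\[
P\{RS\in\mathcal E\mid S\}\le_{\rm cx}P\{RS_1>t\mid S\},\qquad\text{where }\psi(t)=P\{RS\in\mathcal E\}.
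\]
We use Lemma~\ref{lem:cut} with $\rho=\inf\{r:rS\in\mathcal E\}$, $\rho^*=t/S_1$, $h(r)=P\{rS\in\mathcal E\}$ and $h^*(r)=((1-t/r)^+)^{d-1}$.

Let $\mathcal S$ be the open unit simplex. Because $\mathcal E$ is increasing,
\[
\mathcal E\cap r_0\mathcal S\ \supseteq\ (\mathcal E\cap r\mathcal S)+(r_0-r)\mathcal S\qquad(r_0>r).
\]
If $h(r)>h^*(r)$, then $\mathcal E\cap r\mathcal S$ is nonempty. The Brunn--Minkowski inequality in dimension $d-1$ gives
\[
r_0\,h(r_0)^{1/(d-1)}\ge r\,h(r)^{1/(d-1)}+r_0-r>(r-t)^++r_0-r\ge(r_0-t)^+ .
\]
This is (\ref{cross}). Sharpness follows as before, by taking $k=0$, letting $s_2,\dots,s_d\to\infty$ and adjusting $s_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:asym}}\label{app:asym}

We first record a cap estimate that is uniform in the dimension.

\begin{lemma}\label{lem:cap}
The function $e^{b(y)^2/2}c(y)$ is nonincreasing on $[0,1)$. For an absolute constant $c_1>0$,
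\[
\frac{c_1}{1+b(y)}\le e^{b(y)^2/2}c(y)\le\frac12 .
\]
\end{lemma}

\begin{proof}
The density of $\Psi_1$ is $\kappa_m(1-z^2)^{(m-3)/2}$, where $\kappa_m/\sqrt{m-1}$ is positive and tends to $(2\pi)^{-1/2}$. The substitution $b(z)^2=b(y)^2+2w$ gives
\[
e^{b(y)^2/2}c(y)=\frac{\kappa_m}{m-1}\int_0^\infty\frac{e^{-w}\,dw}{b^{-1}\big(\sqrt{b(y)^2+2w}\big)} .
\]
This is nonincreasing in $y$ and equals $c(0)=1/2$ at $0$. For the lower bound, use $b^{-1}(u)\le u/\sqrt{m-1}$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of (a)]
Here $t_p^2\sim2\log(1/p)$. For $0<a<1$, Chernoff's bound gives
\[
V(p)\le\bar F(t_p)/p\le a^{-m/2}e^{-(1-a)t_p^2/2}/p .
\]
Since $a$ is arbitrary, this proves sufficiency.

For necessity, let $y=t_p/r_p$, with $r_p$ as in Section~\ref{sec:alg}. We have $T_p^*\le p$ when $\Psi_1\le y$, and $T_p^*=0$ when $\Psi_1\le0$. Thus $E[T_p^*;\Psi_1>y]\ge p/2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cap},
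\[
V(p)\ge\frac1{4c(y)}\ge\frac12\exp\Big\{\frac{(m-1)t_p^2}{2r_p^2}\Big\}.
\]
Gaussian concentration gives $r_p\le\sqrt m+\sqrt{2\log(1/p)}$. So along any subsequence on which $m/\log(1/p)$ is bounded away from zero, $\log V(p)/\log(1/p)$ has a positive lower limit.
\end{proof}

\begin{proof}[Proof of (b)]
The density $f$ of $R$ is proportional to $r^{m-1}(1+r^2/\nu)^{-(m+\nu)/2}$. Hence $r^{\nu+1}f(r)$ increases to a finite limit, and so does
\[
r^\nu\bar F(r)=\int_1^\infty(ru)^{\nu+1}f(ru)\,u^{-\nu-1}\,du .
\]
Let $X=T_p^*/p$ and $Y=(\Psi_1^+)^\nu/E(\Psi_1^+)^\nu$. Both are nondecreasing functions of $\Psi_1$ with mean one, and $X/Y$ is nonincreasing on $\Psi_1>0$. So $Y-X$ is nonpositive up to some point and nonnegative after it. If $a$ is the value of $X+Y$ at that point, then
\[
E[Y^2-X^2]=E[(Y-X)(Y+X-a)]\ge0 .
\]
Since $G$ has the law of $\|G\|\Psi$ with independent factors,
\[
V(p)\le E[Y^2]=\frac{E(G_1^+)^{2\nu}}{(E(G_1^+)^\nu)^2}\cdot\frac{(E\|G\|^\nu)^2}{E\|G\|^{2\nu}} .
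\]
The first factor is $C_\nu$. The second is at most $1$ and tends to $1$ as $m\to\infty$. For fixed $m$,
\begin{equation}\label{limit}
T_p^*/\bar F(t_p)\to(\Psi_1^+)^\nu\quad\text{boundedly as }p\to0,
\end{equation}
so $V(p)\to E[Y^2]$. Stirling's formula gives the asymptotics of $C_\nu$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $Y$ be positive stable with Laplace transform $\psi$, so that $P\{Y>y\}\asymp\min(1,y^{-1/\vartheta})$. The vector $RS$ can be realized as $d$ independent unit exponentials divided by $Y$. Thus $R=\Gamma_d/Y$ for an independent gamma variable $\Gamma_d$ of shape $d$, and $P\{R\le r\}\asymp\min(1,r^{1/\vartheta})$.

The extremal estimator in Theorem~\ref{thm:arch} is $P\{R<t/S_1\mid S\}$, where $\psi(t)=1-\alpha$ and so $t\sim\alpha^\vartheta$. The density of $S_1$ is bounded, and is bounded below on $(0,1/2)$. The second moment is therefore of order
\[
\int_0^1\min\{1,(t/u)^{2/\vartheta}\}\,du .
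\]
This is of order $t$, $t\log(1/t)$ and $t^{2/\vartheta}$ in the three cases.

For the last assertion, let $\alpha'=\max_iP\{D_i>s_i+k\}$. Then $\alpha'\le\alpha\le\sum_iP\{D_i>s_i\}$, and Gaussian tails give $\log\alpha'\sim\log\alpha$. Moreover, $T$ is pointwise at least the one-node estimator at level $\alpha'$. Together with Theorem~\ref{thm:arch}, this bounds $E[T^2]$ on both sides by $\alpha^{\min(\vartheta,2)+o(1)}$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\subsection{The Lower Bound}\label{app:lower}

Choose $\bar r>r_p$ with $c(t_p/\bar r)\le2/N(p)$. Choose unit vectors $w_1,\dots,w_\ell$ such that
\[
K_0=\{z:\ip{w_i}z\le r_p\text{ for all }i\}
\]
lies in the ball of radius $\bar r$. It contains the ball of radius $r_p$. For a unit vector $a$, let $K_a=K_0\cap\{z:\ip az\le t_p\}$. By Section~\ref{sec:model}, these polytopes are safe sets of networks. Let $\pi_0=P\{R>r_p,\ R\Psi_1>t_p\}$, which lies in $(0,p/2)$. Then
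\begin{equation}\label{gap}
\alpha(K_a)\le2p-\pi_0<2p,\qquad\alpha(K_a)-\alpha(K_0)\ge p-\pi_0>p/2 .
\end{equation}

Take $a$ uniformly at random, and run an admissible algorithm on $K_0$ and on $K_a$ with the same random seed. Let $Q$ be its expected number of queries on $K_0$. These queries are independent of $a$. The two answers to a query $\theta$ differ only if $\ip a\theta>t_p/\bar r$. Hence the runs differ with probability at most $2Q/N(p)$.

If the runs agree, then by (\ref{gap}) one of them has error at least $p/4$. For each run this has probability at most $16\eps^2\le0.16$. Thus $1\le0.32+2Q/N(p)$, and $Q\ge N(p)/3$. \qed

\subsection{One Splitting Step}

From now on $\alpha\le2p$. Every half-space disjoint from $K$ has probability at most $2p$, so $K$ contains the ball of radius $t_{2p}$. The gauge $1/\rho$ is the support function of the polar set $K^\circ$. Hence
\begin{equation}\label{support}
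x(\theta)=\max_{v\in\mathcal C}\ip v\theta,
\end{equation}
where $\mathcal C=t_{2p}K^\circ$ is a closed convex subset of the unit ball that contains $0$.

For $0<\lambda<1$, let $P_\lambda$ be the Markov kernel that moves $\theta$ to a uniform point of $\{\theta':\ip\theta{\theta'}>\lambda\}$. It is symmetric with respect to $\sigma$. We use the following case of the theorem of Baernstein and Taylor \cite{bt}: among sets $\mathcal A,\mathcal B$ of prescribed measures, $\int_{\mathcal A}P_\lambda1_{\mathcal B}\,d\sigma$ is largest for concentric caps.

\begin{lemma}\label{lem:step}
For each $\delta>0$ there is $B>0$, depending only on $\delta$, such that the following hold for all $m\ge3$ and $y,\lambda\in(0,1)$.
\begin{description}
\item[(i)] If $x(\theta)\ge y$ and $\theta'\sim P_\lambda(\theta,\cdot)$, then $P\{b(x(\theta'))<b(\lambda y)-B\}\le\delta$.
\item[(ii)] Suppose that $0\le f\le1/c(y)$ and $\int f\,d\sigma\le1$. If $\hat y<1$ satisfies $b(\hat y)\ge b(\lambda y)+B$, then
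\[
\int_{\{P_\lambda f>1/c(\hat y)\}}P_\lambda f\,d\sigma\le\delta .
\]
\end{description}
\end{lemma}

\begin{proof}
On $[0,1)$, $b(y)/\sqrt{m-1}$ is the Euclidean norm of the sequence $(y^j/\sqrt j)_{j\ge1}$ of nonnegative convex functions. So $b$ is convex, which gives
\begin{equation}\label{contract}
b(\lambda z)-b(\lambda y)\le b(z)-b(y)\qquad(0\le y\le z<1,\ 0\le\lambda\le1).
\end{equation}
Also $b(y)\ge\sqrt{m-1}\,y$, so $b'(y)=(m-1)y/((1-y^2)b(y))\le\sqrt{m-1}/(1-y)$. For $\Lambda,Y\in[0,1)$ we have $(1-\Lambda^2)(1-Y^2)\le(1-\Lambda Y)^2$. Integrating the bound on $b'$ therefore gives, for $|\xi|<1$,
\begin{equation}\label{noise}
\Big|b\Big(\Lambda Y\pm\xi\sqrt{(1-\Lambda^2)(1-Y^2)}\Big)-b(\Lambda Y)\Big|\le\zeta:=-\sqrt{m-1}\,\log(1-|\xi|).
\end{equation}
Let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Then $\zeta$ is almost surely finite for each $m\ge3$, and it converges in law to $|G_1|$ as $m\to\infty$. So its laws are tight. Choose $B$ such that $P\{\zeta>B/3\}\le\delta/3$ for all $m\ge3$, and $e^{-B^2/18}\le\delta/3$.

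A step of $P_\lambda$ can be written $\theta'=\Lambda\theta+\sqrt{1-\Lambda^2}\,\omega$. Here $\Lambda$ has the law of $\Psi_1$ given $\Psi_1>\lambda$, and $\omega$ is an independent uniform unit vector orthogonal to $\theta$.

For (i), scale a maximizer in (\ref{support}) to get $v\in\mathcal C$ with $\ip v\theta=y$. Its component orthogonal to $\theta$ has norm at most $\sqrt{1-y^2}$. Hence
\[
x(\theta')\ge\ip v{\theta'}\ge\Lambda y-|\xi|\sqrt{(1-\Lambda^2)(1-y^2)} .
\]
By (\ref{noise}), $b(x(\theta'))\ge b(\lambda y)-\zeta$, which proves (i).

For (ii), let $\mathcal B=\{P_\lambda f>1/c(\hat y)\}$. Markov's inequality gives $\sigma(\mathcal B)\le c(\hat y)$. By symmetry, the bounds on $f$, and rearrangement,
\[
\int_{\mathcal B}P_\lambda f\,d\sigma=\int f\,P_\lambda1_{\mathcal B}\,d\sigma
\le\frac1{c(y)}\sup_{\sigma(\mathcal A)=c(y)}\int_{\mathcal A}P_\lambda1_{\mathcal B}\,d\sigma\le P\{Y'>\hat y\}.
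\]
Here $Y'=\Lambda Y+\xi\sqrt{(1-\Lambda^2)(1-Y^2)}$, and $Y$ has the law of $\Psi_1$ given $\Psi_1>y$. By (\ref{noise}) and two applications of (\ref{contract}),
\[
b(Y')-b(\lambda y)\le[b(\Lambda)-b(\lambda)]+[b(Y)-b(y)]+\zeta .
\]
By the monotonicity in Lemma~\ref{lem:cap}, each bracket exceeds $B/3$ with probability at most $e^{-B^2/18}$. This proves (ii).
\end{proof}

\subsection{The Range of Levels}

\begin{lemma}\label{lem:range}
Assume {\rm(H)}. There is $N_0$, depending only on $\delta$, such that the following holds for $N=\max\{N(p),N_0\}$ and $\tau=\sqrt{2\log N}$. The level $y_*$ of Section~\ref{sec:impl} is well defined, and
\begin{description}
\item[(i)] $0<b(y_*)\le6\tau$;
\item[(ii)] $\sigma\{x\ge y\}\le2Nc(y)$ for $0\le y\le y_*$;
\item[(iii)] $0\le\alpha-Eg(\bar x(\Psi))\le\delta p$.
\end{description}
\end{lemma}

\begin{proof}
Let $x_0=t_{2p}/r_p$. Then $g(x_0)=p$ and $c(x_0)\ge c(t_p/r_p)\ge1/N$. Since $gc$ is continuous and vanishes at $1$, the level $y_*$ exists and $y_*\ge x_0$. Lemma~\ref{lem:cap} gives $b(x_0)\le\tau$. We also have
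\begin{equation}\label{gc}
g(y)c(y)=P\{R>t_{2p}/y,\ \Psi_1>y\}\le2p .
\end{equation}

(i) The power series for $b^2$ shows that $\log b(y)$ is a convex increasing function of $\log y$. Its inverse function is concave. By (H), it follows that
\[
\phi(u)=\log\big[g(b^{-1}(2^u\tau))/p\big]
\]
is concave. We have $\phi(0)\ge0$. By (\ref{gc}) and Lemma~\ref{lem:cap}, $\phi(1)\le3\tau^2$ if $N_0$ is large. Hence $\phi(u)\le3\tau^2u$ for $u\ge1$. Since $12\log_2z\le z^2$ for $z\ge6$,
\begin{equation}\label{far}
g(y)\le p\,e^{b(y)^2/4}\qquad\text{when }b(y)\ge6\tau .
\end{equation}
For such $y$ we get $g(y)c(y)\le p\,e^{-9\tau^2}<p/N$, which proves (i).

(ii) For $y\le x_0$ we have $Nc(y)\ge1$. For larger $y$, note that the density of $\log\Psi_1$ on $\{\Psi_1>0\}$ is proportional to $e^u(1-e^{2u})^{(m-3)/2}$, which is log-concave. So $\log c$, and hence $\log(gc)$, is concave in $\log y$. Therefore $gc\ge p/N$ throughout $[x_0,y_*]$. On that interval, Markov's inequality gives $\sigma\{x\ge y\}\le2p/g(y)\le2Nc(y)$.

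(iii) By (\ref{stoploss}) at level $2p$,
\[
\alpha-Eg(\bar x(\Psi))=E(T-g(y_*))^+\le E[g(\Psi_1);\Psi_1>y_*].
\]
Above $y_*$ we have $g<p/(Nc)$. So the range $y_*<\Psi_1\le b^{-1}(6\tau)$ contributes at most
\[
\frac pN\log\frac1{c(b^{-1}(6\tau))}=O(p\tau^2/N).
\]
By (\ref{far}), Lemma~\ref{lem:cap} and integration by parts, the remaining range contributes at most $p\,e^{-9\tau^2}$. The sum is at most $\delta p$ if $N_0$ is large.
\end{proof}

\subsection{Accuracy and Cost}

\begin{proof}[Proof of Theorem \ref{thm:minimax}(b)]
Regard the algorithm as pruning a full tree in which every direction reproduces. Each vertex of the full tree has law $\sigma$. Write $\lambda_j=y_j/y_{j+1}$.

Fix $i\le J$ and define
\[
f_i=\frac{g(\bar x)}{2p}\,I\{y_{i-1}<\bar x\le y_i\}.
\]
Then $\int f_i\,d\sigma\le1$, and $f_i\le1/c(y_i)$ by (\ref{gc}). For $j\le i$, put
\[
l_j=(j-1)\Delta-(i-j)B,\qquad\hat y_j=b^{-1}(j\Delta+(i-j)B).
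\]
For $j=i-1,\dots,1$, define
\[
\mathcal G_j=\{b(x)\ge l_j\}\cap\{P_{\lambda_j}f_{j+1}\le1/c(\hat y_j)\},\qquad f_j=1_{\mathcal G_j}\,P_{\lambda_j}f_{j+1}.
\]
Each $f_j$ has integral at most $1$, is bounded by $1/c(\hat y_j)\le\delta^2M_j$, and vanishes outside $\{b(x)\ge l_j\}$.

Each of the two restrictions in $\mathcal G_j$ removes at most $\delta$ from $\int P_{\lambda_j}f_{j+1}\,d\sigma$. The first restriction is vacuous if $l_{j+1}\le0$. Otherwise, take $y=b^{-1}(l_{j+1})\le y_{j+1}$. Then (\ref{contract}) gives $b(\lambda_jy)\ge l_{j+1}-\Delta=l_j+B$, and Lemma~\ref{lem:step}(i) applies by the symmetry of the kernel. For the second restriction, (\ref{contract}) gives $b(\lambda_j\hat y_{j+1})\le b(\hat y_{j+1})-\Delta=b(\hat y_j)-B$, and Lemma~\ref{lem:step}(ii) applies. Therefore
\begin{equation}\label{mass}
0\le\int f_i\,d\sigma-\int f_1\,d\sigma\le2J\delta .
\end{equation}

Call a vertex of generation $j\le i$ \emph{good} if, for every $j'<j$, its ancestor in generation $j'$ lies in $\mathcal G_{j'}$. Since $l_{j'}\ge(j'-1)\Delta-JB$, the algorithm generates all good vertices. Let
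\[
X_j=\frac1{M_j}\sum_{\theta\text{ good, in generation }j}f_j(\theta).
\]
By the definition of $f_j$, the sequence $X_1,\dots,X_i$ is a martingale with mean $X_0:=\int f_1\,d\sigma\le1$. The vertices of a generation are independent given the earlier generations. So the conditional variance of $X_j$ is at most $\|f_j\|_\infty X_{j-1}/M_j\le\delta^2X_{j-1}$. Thus $\operatorname{Var}X_i\le J\delta^2$.

Moreover, $Z_i/(2p)\ge X_i$, and comparison with the full tree gives $E[Z_i]/(2p)\le\int f_i\,d\sigma$. With (\ref{mass}), this yields
\[
E\Big|\frac{Z_i}{2p}-\int f_i\,d\sigma\Big|\le2J\delta+\sqrt J\,\delta+2J\delta\le5J\delta .
\]
Sum over $i$ and use Lemma~\ref{lem:range}(iii). Truncation at $2p$ can only reduce the error, so $E|\hat\alpha-\alpha|\le11J^2\delta p$. Since $|\hat\alpha-\alpha|\le2p$, we obtain
\[
E(\hat\alpha-\alpha)^2\le22J^2\delta p^2=\eps^2p^2 .
\]

It remains to count queries. For $0\le j<J$, put $u=((j-1)\Delta-JB)^+$ and $v=(j+1)\Delta+JB$. By Lemma~\ref{lem:range}(ii) and Lemma~\ref{lem:cap}, the expected size of generation $j+1$ is at most
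\[
M_{j+1}\,\sigma\{b(x)\ge u\}\le\frac{2(1+v)}{c_1\delta^2}\,N\,e^{(v^2-u^2)/2}.
\]
By Lemma~\ref{lem:range}(i),
\[
\frac{v^2-u^2}2\le v(v-u)\le(6\tau+JB)\Big(\frac{12\tau}J+2JB\Big)\le\frac\eta2\log N+O_{\eps,\eta}\big(\sqrt{\log N}\big).
\]
The expected total is therefore $O_{\eps,\eta}(N^{1+\eta})$. Since $N\le N_0N(p)$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:student}}\label{app:student}

We first bound $N(p)$ uniformly in $m$ and $p$. Let $y=t_p/r_p$ and $r=r_p$, and let $f$ be the density of $R$. Then
\[
0=P\{R\Psi_1>yr\}-P\{R>r\}=\int_0^\infty\big[c(y/u)-I\{u>1\}\big]\,rf(ru)\,du .
\]
The bracket is nonnegative for $u\le1$ and nonpositive for $u>1$, and $u^{\nu+1}f(ru)$ is increasing. So replacing $f(ru)$ by $f(r)u^{-\nu-1}$ can only increase the integral. Evaluating the result gives $y^\nu\le E(\Psi_1^+)^\nu$.

Let $q=\lceil\nu/2\rceil$ and $\omega_q=((2q-1)!!)^{1/q}$, so that $\omega_q\sim\nu/e$. The geometric mean is superadditive, and hence
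\[
y^2\le(E\Psi_1^{2q})^{1/q}=\prod_{j=0}^{q-1}\Big(\frac{1+2j}{m+2j}\Big)^{1/q}\le\frac{\omega_q}{m-1+\omega_q}.
\]
It follows that $b(y)^2\le(m-1)y^2/(1-y^2)\le\omega_q$. Lemma~\ref{lem:cap} now gives $N(p)\le c_1^{-1}(1+\sqrt{\omega_q})\,e^{\omega_q/2}$.

In the other direction, (\ref{limit}) gives $\bar F(r_p)/\bar F(t_p)\to E(\Psi_1^+)^\nu$ as $p\to0$. Therefore $y^\nu\to E(\Psi_1^+)^\nu$. Letting $m\to\infty$ afterward, we get $N(p)\to1/P\{G_1>a_\nu\}$, where $a_\nu=(E(G_1^+)^\nu)^{1/\nu}\sim\sqrt{\nu/e}$. Thus
\[
\sup_{m,p}N(p)=\exp\{(1+o(1))\nu/(2e)\},
\]
and the first assertion follows from Theorem~\ref{thm:minimax}.

For the second assertion, fix $m$ and $p$, write $N=N(p)$, and keep the notation of Appendix~\ref{app:lower}. We show that $N/3$ queries are also needed for nonsingular networks in the larger dimension $d=m+\ell M$, for a suitable $M$. Write points as $(z,z')$ with $z\in\mathbb R^m$ and $z'=(z'_{ij})\in\mathbb R^{\ell M}$. For independent uniform signs $\chi_{ij}$ and a small $\kappa>0$, let
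\[
\widetilde K=\{(z,z'):\ip{w_i}z+\kappa\chi_{ij}z'_{ij}\le r_p\text{ for all }i\le\ell,\ j\le M\}.
\]
Obtain $\widetilde K_0$ by adding the $m$ constraints $z_l\le2\bar r$. Obtain $\widetilde K_a$ by adding instead $\ip az\le t_p$ and $\ip{a_l}z\le2\bar r$, where $a,a_2,\dots,a_m$ is an orthonormal basis. Each system has $d$ linearly independent rows, so it is the safe set of a nonsingular network with $k=0$.

The first $m$ coordinates of a standard Student vector are again standard Student. As $\kappa\to0$, the two failure probabilities therefore converge to $\alpha(K_0)$ and $\alpha(K_a)$, uniformly in $a$ and in the signs. For small $\kappa$, the outer strict inequalities in (\ref{gap}) still hold.

Call a query $(\theta,\theta')$ \emph{lucky} if, for some $i$, we have $\chi_{ij}\theta'_{ij}<0$ for all $j$. For any other query, the part of the ray inside $\widetilde K$ projects into $K_0$. Its answer on $\widetilde K_0$ is then the same as on $\widetilde K$, and so is one of at most $2\ell M+1$ values determined by the query. Its answer on $\widetilde K_a$ is different with probability at most $2/N$ over $a$.

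Suppose that an admissible algorithm makes at most $N/3$ expected queries on every such network. Fix its random seed and run it on $\widetilde K_0$. If the first lucky query is among the first $h$ queries, it belongs to a list of at most $h(2\ell M+1)^h$ vectors that does not depend on the signs. Averaging over seeds, the probability of any lucky query is at most
\[
\frac N{3h}+h(2\ell M+1)^h\,\ell\,2^{-M}.
\]
Choose $h$ and then $M$ to make this at most $0.01$, and then choose $\kappa$. These choices do not depend on the algorithm. The coupling of Appendix~\ref{app:lower} now gives $1\le0.32+0.01+2/3$, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{ab} Au, S.-K., J.~L. Beck. 2001. Estimation of small failure probabilities in high dimensions by subset simulation. Probabilistic Engineering Mechanics 16 263--277.

\bibitem{bt} Baernstein, A., B.~A. Taylor. 1976. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. Duke Mathematical Journal 43 245--268.

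\bibitem{bj} Bjerager, P. 1988. Probability integration by directional simulation. Journal of Engineering Mechanics 114 1285--1302.

\bibitem{bln} Blanchet, J., J. Li, M.~K. Nakayama. 2017. Rare-event simulation for distribution networks. arXiv:1706.05602.

\bibitem{bgk} Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, M. Simonovits. 2001. Deterministic and randomized polynomial-time approximation of radii. Mathematika 48 63--105.

\bibitem{ck} Chan, J.~C.~C., D.~P. Kroese. 2010. Efficient estimation of large portfolio loss probabilities in $t$-copula models. European Journal of Operational Research 205 361--367.

\bibitem{cty} Cui, H., K.~S. Tan, F. Yang. 2024. Portfolio credit risk with Archimedean copulas: asymptotic analysis and efficient simulation. arXiv:2411.06640.

\bibitem{deak} De\'ak, I. 1980. Three digit accurate multiple normal probabilities. Numerische Mathematik 35 369--380.

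\bibitem{dm} Deo, A., K. Murthy. 2021. Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

\bibitem{ghsz} Glasserman, P., P. Heidelberger, P. Shahabuddin, T. Zajic. 1999. Multilevel splitting for estimating rare event probabilities. Operations Research 47 585--600.

\bibitem{hsw} Henrion, R., G. Stadler, F. Wechsung. 2024. Optimal control under uncertainty with joint chance state constraints: almost-everywhere bounds, variance reduction, and application to (bi-)linear elliptic PDEs. arXiv:2412.05125.

\bibitem{kn} Karlin, S., A. Novikoff. 1963. Generalized convex inequalities. Pacific Journal of Mathematics 13 1251--1279.

\bibitem{ls} Landau, H.~J., L.~A. Shepp. 1970. On the supremum of a Gaussian process. Sankhy\=a A 32 369--378.

\bibitem{led} Ledoux, M. 2001. The Concentration of Measure Phenomenon. American Mathematical Society, Providence.

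\bibitem{mn} McNeil, A.~J., J. Ne\v slehov\'a. 2009. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. Annals of Statistics 37 3059--3097.

\bibitem{vn} Vence-Nogueira, R. 2026. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

\bibitem{wbo} Wu, X., L.~P. Barnes, A. \"Ozg\"ur. 2019. ``The capacity of the relay channel'': solution to Cover's problem in the Gaussian case. IEEE Transactions on Information Theory 65 255--275.

\end{thebibliography}

\end{document}
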